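# The Price of Missing Feedback in Decentralized Sampling over a Directed Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolesov and Kungurtsev analyze Langevin dynamics on time-varying directed graphs that are strongly connected over every window of $B$ iterations. We ask how far any algorithm can relax this hypothesis. We consider smooth, strongly convex local potentials on $\mathbb R^d$ with a known common minimizer and condition number $\kappa$. The answer depends on one integer, the *depth* $\ell$ of the graph sequence, which counts completed rounds of feedback. At depth one, for $d\ge C\kappa$, every algorithm needs a communication budget of $(\kappa/4000)^{d/2}$ bits, while rejection sampling uses $O(\kappa^{d/2})$ bits per message. At any depth $\ell\ge1$, for fixed $\kappa$, a fixed number of agents and polynomially many iterations, the logarithm of the optimal message length is
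$$1+d\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2\ell}$$
up to powers of $\log d$. Hence sampling in polynomial time with polynomial messages is possible exactly when the depth grows at least logarithmically in time. The upper bounds use shared randomness, known smoothness matrices and unlimited local computation, all of which the lower bounds also allow.

## 1 Introduction

In decentralized Bayesian inference, each of $m\ge2$ agents holds a potential $U_i$ built from its own data. The network has to produce a sample from
$$\pi\propto e^{-U},\qquad U=\sum_{i=1}^mU_i .$$
Kolesov and Kungurtsev [10] combine Langevin steps with the push-sum protocol, so that links may be directed and may change over time. They state a Wasserstein bound that decays polynomially in the number of iterations, assuming that every window of $B$ iterations is strongly connected.

On an undirected link, an agent that is heard can also be answered. On a directed link it need not be. As an illustration, take two agents and the single edge $1\to2$, and let agent 2 produce the sample. All the data can reach agent 2, but agent 1 never learns which part of its potential matters. Now let the edge $2\to1$ appear occasionally. We want to know what each appearance is worth, and what the answer is for an arbitrary sequence of graphs.

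We work with the following potentials. Throughout, $|\cdot|$ is the Euclidean norm, logarithms are natural, and $C$ is a sufficiently large universal constant that may change between occurrences.

**Assumption 1.1.** The agents know a number $\kappa>1$ and positive semidefinite matrices $P_i$ with $\sum_iP_i=I$. Each potential has the form $U_i(x)=\frac{|x|^2}{2m}+V_i(x)$, where $V_i$ and $\frac{\kappa-1}2x^\top P_ix-V_i(x)$ are convex, $V_i(0)=0$ and $\nabla V_i(0)=0$.

Thus $U$ is $1$-strongly convex with $\kappa$-Lipschitz gradient, and the assumption of [10] on the potentials holds with $\mu=1/m$ and $L=\kappa$. The choice $P_i=I/m$ is the usual setting in which each $U_i$ has condition number $\kappa$. The mode is known, so none of the difficulty comes from optimization. Put
$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Under Assumption 1.1, and in the models of Section 2.2, we prove the following.

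1. Without feedback, and for $d\ge C\kappa$, the cost $\kappa^{d/2}$ of naive rejection sampling is optimal up to a factor $C^d$ and the number of messages (Theorem 4.4).
2. On every graph sequence, each further unit of depth multiplies the *logarithm* of the required message length by $q^2$. The lower and upper bounds have the same base. They differ by factors that depend on $\kappa$ or are logarithmic (Theorems 4.5 and 4.7).
3. For fixed $m$ and $\kappa$, these bounds identify the weakest connectivity that permits polynomial cost. For sufficiently long messages they also give the optimal iteration count, with its leading constant, on every fixed strongly connected digraph (Section 5).

## 2 Background

### 2.1 The network structure

Let $\mathcal G(s)=(\mathcal V,\mathcal E(s))$, $s=0,1,\dots$, be any directed graphs on $\mathcal V=\{1,\dots,m\}$. A *node* is a pair $(i,s)$ of an agent and a time. Draw an arrow from $(i,s)$ to $(j,s+1)$ if $i=j$ or $(i,j)\in\mathcal E(s)$. Write $u\preceq v$ if a path of arrows, possibly empty, leads from $u$ to $v$.

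A word $w_1\cdots w_k$ of agents is *realized* at $v$ if there are times $s_j$ with
$$(w_1,s_1)\preceq\cdots\preceq(w_k,s_k)\preceq v .$$
The *depth* of $v$ is the largest $k$ such that every word of length $k$ is realized at $v$.

We fix an output agent $o$ and a time $t\ge1$, and write $\ell=\ell(t)$ for the depth of $(o,t)$. It is finite and nondecreasing in $t$. Depth zero means that some agent cannot influence the output. Depth one means that all agents can, but that one of them cannot do so after hearing from a certain other one.

As in [10], the sequence is *$B$-strongly connected* if the union of the graphs in each window $\{jB,\dots,(j+1)B-1\}$ is strongly connected. We assume this only where we say so.

### 2.2 Elements of communication complexity

The agents have identities, know the graph sequence, share all random numbers, and may compute without limit. At time $t$, agent $o$ outputs a point $Z$, whose law we denote by $\nu$. An algorithm has *budget* $b\ge1$ if it is of either of two kinds.

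* **Bit model.** Agent $i$ knows $U_i$ completely. Each edge carries $b$ bits per iteration.
* **Query model.** Messages are unrestricted and may contain real numbers. Agent $i$ learns about $U_i$ through $b$ adaptive evaluations of $(U_i,\nabla U_i)$ at each time.

Our lower bounds hold in both models, and our algorithms are in the bit model. The method of [10] with exact gradients is in the query model with $b=1$. Its network average is covered by appending one iteration with the complete graph.

### 2.3 Previous Work

Convergence bounds for particular decentralized Langevin methods appear in [4, 9, 10]. Divide-and-conquer samplers [12, 16] dispense with feedback altogether.

For optimization, Arjevani and Shamir [2] and Scaman et al. [15] bound the number of rounds by splitting Nesterov's quadratic chain [13] between agents. These bounds restrict the form of the iterates. Without that restriction, [2] proves that a single round needs $\Omega(d^2)$ bits, and asks for bounds with several rounds. Woodworth et al. [18] express oracle lower bounds through the depth of a dependency graph.

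For sampling, Chewi et al. [6] prove sequential query lower bounds. Parallel simulation of Langevin paths takes polylogarithmically many rounds of queries at fixed $\kappa$ [1], and $\tilde O(\kappa\log d)$ rounds in [20]. Zhou, Wang and Sugiyama [21] give parallel lower bounds at very high accuracy, and Dogariu [7] gives sharp ones for fixed $\kappa$ and a known mode. These are oracle bounds, so they do not constrain agents that know their own potentials. We know of no earlier trade-off between feedback and message length for sampling.

We borrow several tools:

* The chain behind Theorem 4.5 is Nesterov's, with thresholded links as in [21].
* Lemma 4.2 adapts the pointer-chasing argument of Nisan and Wigderson [14]; see also [19].
* Lemma 4.1(b) is a synchronizer in the sense of [3].
* Our sampler applies Peaceman–Rachford splitting [11], with the contraction factor of [8], to whole Langevin paths. It then uses the principle that importance sampling costs the exponential of a relative entropy [5].

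### 2.4 Probability Distances

We write $\mathrm{TV}$, $W_2$ and $\mathrm{KL}$ for total variation distance, Wasserstein distance of order two, and Kullback–Leibler divergence. We use Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$ and Gaussian concentration for Lipschitz functions.

We also use the following case of [17, Theorem 1]. Let $U$ be $1$-strongly convex with $\kappa$-Lipschitz gradient, let $0<h\le1/(4\kappa^2)$, and let the $\xi_s$ be independent standard Gaussian vectors. Then the laws $\nu_s$ of the chain
$$y_s=y_{s-1}-h\nabla U(y_{s-1})+\sqrt{2h}\,\xi_s\tag{1}$$
satisfy
$$\mathrm{KL}(\nu_n|\pi)\le e^{-h(n-1)}\,\mathrm{KL}(\nu_1|\pi)+8hd\kappa^2.\tag{2}$$

## 3 Algorithm

Fix an accuracy $\varepsilon\in(0,1/2]$. Both procedures below output $0$ if no proposal is accepted.

**Without feedback.** The agents share $b$ independent proposals from $N(0,I)$. Agent $i$ accepts a proposal $x$ with probability $e^{-V_i(x)}$, independently of the others. Each agent forwards the coordinatewise AND of its own $b$ decisions and all strings it has received. Agent $o$ outputs the first proposal accepted by everyone.

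**With feedback.** We now spend $r$ broadcast rounds on improving the proposals, which are entire paths. Put $\sigma=\sqrt\kappa$ and
$$\varepsilon_0=\frac\varepsilon7,\qquad h=\frac{\varepsilon_0^2}{8d\kappa^2},\qquad n=1+\Big\lceil\frac1h\log\frac d{h\varepsilon_0^2}\Big\rceil,\qquad\delta=\frac{\varepsilon_0}{\kappa^2m\sqrt{dnh}} .$$
For a path $x=(x_1,\dots,x_n)$, set
$$x_0=0,\qquad(Dx)_s=\frac{x_s-x_{s-1}}h,\qquad\|x\|^2=h\sum_{s=1}^n|x_s|^2.$$
Maps of vectors act on paths at each time separately. Let $[\cdot]$ round every coordinate toward zero to a multiple of $\delta$.

Let $J_i=P_i^{1/2}$, with pseudo-inverse $J_i^+$. Stack these matrices into $J:\mathbb R^d\to\mathbb R^{md}$, so that $J^\top J=I$. Define
$$\Phi(p)=\sum_{i=1}^m\Big(\tfrac12|p_i|^2+V_i(J_i^+p_i)\Big),\qquad\mathcal R=(\sigma I-\nabla\Phi)\circ(\sigma I+\nabla\Phi)^{-1}.$$
The map $\mathcal R$ acts block by block, and agent $i$ can evaluate block $i$.

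Given shared standard Gaussian vectors $\xi=(\xi_1,\dots,\xi_n)$, start from $v^0=0$ and iterate
$$x^j=(D+\sigma)^{-1}\big(\sqrt{2/h}\,\xi+J^\top v^j\big),\qquad v^{j+1}=\big[\mathcal R(2\sigma Jx^j-v^j)\big].\tag{3}$$
In round $j\le r$, agent $i$ broadcasts block $i$ of $v^j$. The proposal is the path
$$y=x^r+hg,\qquad\text{where }g=\sigma x^r-J^\top v^r .$$
With $y_0=g_0=0$, the first equation in (3) gives
$$y_s=y_{s-1}-hg_{s-1}+\sqrt{2h}\,\xi_s.\tag{4}$$

In round $r+1$, agent $i$ broadcasts $[\nabla U_i(y)]$. Agent $o$ forms $G(y)=\sum_i[\nabla U_i(y)]$ and the weight
$$\omega=\prod_{s=1}^n\exp\frac{|y_s-y_{s-1}+hg_{s-1}|^2-|y_s-y_{s-1}+hG(y_{s-1})|^2}{4h}.$$
The agents run $M$ independent copies in parallel. Agent $o$ accepts each copy with probability $\min(1,\omega/\Gamma)$ and outputs the endpoint $y_n$ of the first accepted one. The numbers $M$ and $\Gamma$ are fixed in the proof of Theorem 4.7.

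## 4 Theoretical Results

All proofs are in the Appendix. The first lemma shows why the depth governs both the lower and the upper bound.

**Lemma 4.1.**

(a) Some word of length $\ell+1$ with distinct consecutive letters is not realized at $(o,t)$.

(b) By forwarding all messages they hold, the agents can execute $\ell$ successive rounds of all-to-all broadcast, so that $o$ holds every message at time $t$.

Put $k=\ell+1$ and fix a word $w_1\cdots w_k$ as in (a). For $N\ge2$, let $T_1,\dots,T_k$ be independent uniformly random maps of $\{1,\dots,N\}$ to itself, which we call tables. Agent $w_j$ owns $T_j$. Put $a_0=1$ and $a_j=T_j(a_{j-1})$.

Call a random instance *tabular* if each $V_i$ is a fixed nonnegative combination of the functions $\operatorname{dist}^2(\cdot,K_j)$ with $w_j=i$, where:

* $K_1$ is a closed convex set determined by $a_1$;
* for $j\ge2$, $K_j=\bigcap_aH_j(a,T_j(a))$ for a fixed family of closed half-spaces $H_j(a,a')$.

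**Lemma 4.2.** Run any algorithm with budget $b$ on a tabular instance, and let $\Lambda=2dkm^2tb$. The law of $(Z,a_k)$ is within total variation distance
$$\eta=k\sqrt{\Lambda\log N/N}$$
of the law of $Z$ paired with an independent uniform index.

We will build potentials for which a true sample reveals information about $a_k$. The next lemma locates such a sample.

**Lemma 4.3.**

(a) Let $\pi'\propto e^{-U'}$ be a probability measure with $U'\le U$. If $U'=U$ on a set $E$, then $\pi(E)\ge\pi'(E)$.

(b) Let $S$ have density proportional to $e^{-W}$ on $(0,\infty)\times\mathbb R^{p-1}$. Suppose that $W(s)=W_0(s)-\alpha\log s_0$, where $\alpha\ge1$ and $W_0$ is $1$-strongly convex with Lipschitz gradient. Then for every $\hat s$ in the domain, with probability at least $0.96$,
$$|S-\hat s|\le5\big(\sqrt p+|\nabla W(\hat s)|\big).$$

In the first construction, one agent confines the sample to a cone of angle about $\kappa^{-1/2}$. Another agent stores one bit for each possible cone, without knowing which cone is in use.

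**Theorem 4.4 (no feedback).** Let $\ell=1$.

(a) Suppose that $d\ge C\kappa$ and $m^2tb\le(\kappa/4000)^{d/2}$. There are matrices $P_i$ for which every algorithm with budget $b$ has $\mathrm{TV}(\nu,\pi)\ge1/3$ on some instance satisfying Assumption 1.1.

(b) With $b=\lceil\kappa^{d/2}\log(1/\varepsilon)\rceil$, the first procedure of Section 3 has $\mathrm{TV}(\nu,\pi)\le\varepsilon$ on every instance satisfying Assumption 1.1.

In the second construction, the entropy of one block of coordinates pulls on a chain of springs. The tables decide the direction in which the displacement is passed from each block to the next.

**Theorem 4.5 (lower bound at every depth).** Let $k=\ell+1$, and suppose that
$$d\,q^{2k}\ge C\kappa^{5/2}\,k\,\big(k+\log(dmtb)\big).\tag{5}$$
There are matrices $P_i$ for which every algorithm with budget $b$ has, on some instance satisfying Assumption 1.1,
$$\mathrm{TV}(\nu,\pi)\ge0.9\qquad\text{and}\qquad W_2(\nu,\pi)\ge\frac{q^k}{18}\sqrt{\frac d{k\sqrt\kappa}}>1 .$$

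In both constructions every $\nabla V_i$ is $\frac{\kappa-1}2$-Lipschitz. The lower bounds therefore hold for $P_i=I/m$ as well, with $\kappa$ replaced by $1+2(\kappa-1)/m$. For two agents this changes nothing.

The upper bound rests on an estimate that holds for every realization of the noise, and hence survives a change of measure.

**Lemma 4.6.** Under Assumption 1.1, if $\kappa q^r\le1/8$, then for every $\xi$,
$$\|g-G(y)\|\le8\kappa^2(q^r+h)\|y\|+8 .$$

**Theorem 4.7 (upper bound at every depth).** Let $\ell\ge1$ and $\varepsilon\in(0,1/2]$, and suppose that
$$\log b\ge C\big(1+\kappa^4d\,q^{2\ell-2}\big)\log(m\kappa d/\varepsilon).$$
Then one of the procedures of Section 3 runs in the bit model with budget $b$ and has $\mathrm{TV}(\nu,\pi)\le\varepsilon$ on every instance satisfying Assumption 1.1. Projecting its output onto a suitable ball gives a $W_2$ error of at most $3\sqrt d\,\varepsilon^{1/4}$.

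## 5 Examples

In this section $m$ and $\kappa$ are fixed and $d\to\infty$. An accuracy is *attainable* if, for every choice of the $P_i$, some algorithm in the bit model achieves it on all instances satisfying Assumption 1.1.

### 5.1 Divide-and-conquer sampling

Take a fixed graph that is not strongly connected, but in which every agent has a path to $o$. Its depth is one for all $t\ge m-1$. The star in which workers report to a server is an example.

By Theorem 4.5, total variation error $1/4$ requires $tb\ge e^{\Omega(d)}$ for every $\kappa>1$. For large $\kappa$, Theorem 4.4 sharpens the exponent to $\frac d2\log\kappa-O(d)$, with a universal implied constant. No choice of summaries or of a rule for combining them avoids this worst-case cost.

### 5.2 Strongly connected networks

For a fixed strongly connected digraph, let $\operatorname{hop}(i,j)$ be the length of a shortest path from $i$ to $j$. Define
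$$\tau=\max_{p,\ i_1,\dots,i_p}\frac{\operatorname{hop}(i_1,i_2)+\cdots+\operatorname{hop}(i_p,i_1)}p .$$

**Corollary 5.1.** Let $d^C\le b\le e^d$. Let $t^*$ be the first time at which total variation error $1/4$ is attainable, and put
$$\ell^*=\frac{\log(d/\log b)}{2\log(1/q)}.$$
On a fixed strongly connected digraph, $t^*=\tau\ell^*+O(\log\log d)$. For fixed $B$, the largest $t^*$ over all $B$-strongly connected sequences is $(m-1)B\ell^*+O(\log\log d)$.

For undirected graphs $\tau$ is the diameter, but for directed graphs it can be smaller. The directed cycle has $\tau=m-1$. The graph with edges $i\to i+1$ and $j\to i$ for all $j>i$ has the same diameter and $\tau=m/2$.

### 5.3 The weakest sufficient connectivity

**Corollary 5.2.** For any graph sequence, total variation error $1/4$ is attainable for all large $d$ with $t,b\le d^{O(1)}$ if and only if
$$\liminf_{t\to\infty}\frac{\ell(t)}{\log t}>0 .$$
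The same equivalence holds for $W_2$ error $1$.

The strongly connected windows of [10] may therefore double in length forever. On the other hand, suppose that two agents always have the edge $1\to2$ but have the edge $2\to1$ only at the times $2^{j^2}$. Then no algorithm has polynomial cost.

## 6 Conclusion

Under Assumption 1.1, the depth of a directed network determines the trade-off between feedback and message length for sampling, within the factors stated above. Without feedback, rejection sampling has the optimal exponent to leading order as $\kappa$ grows with $d\ge C\kappa$.

Two gaps remain. Theorems 4.5 and 4.7 differ by logarithmic and $\kappa$-dependent factors in $\log b$. Also, our algorithm needs messages whose length is at least a fixed power of $d$. We have not shown that the iteration counts of Corollary 5.1 can be reached with one vector per message, as used in [10].

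## 7 Appendix: Proofs of Theoretical Results

We use the standard fact that, for a closed convex set $K$, both $\operatorname{dist}^2(x,K)$ and $|x|^2-\operatorname{dist}^2(x,K)$ are convex. The gradient of $\operatorname{dist}^2(x,K)$ is $2(x-\operatorname{proj}_Kx)$.

### Proof of Lemma 4.1

(a) By definition, some word of length $\ell+1$ is not realized. If two consecutive letters were equal, deleting one would give a realized word. Repeating the corresponding node would then realize the original word.

(b) Let each agent compute its next message as soon as it holds all messages of the earlier rounds. We show by induction on $r$ that a node $v$ of depth at least $r$ holds all messages of rounds $1,\dots,r$. The case $r=0$ is empty.

Let $r\ge1$, fix an agent $i$, and let $u$ be its latest node with $u\preceq v$. For any word $w$ of length $r-1$, the word $wi$ is realized at $v$, so $w$ is realized at $u$. By induction, $u$ can compute the messages of $i$ up to round $r$. These are forwarded to $v$. ∎

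### Proof of Lemma 4.2

Condition on the shared randomness, and discard all nodes except those $\preceq(o,t)$.

**Records.** We give each node a *record*, a string of fixed length over $\{1,\dots,N\}$. The record will be determined by the tables of the node's agent and the records of the nodes strictly preceding it. The output $Z$ at $(o,t)$ will be determined in the same way.

In the bit model, the record consists of the bits that the node sends.

In the query model, the answer to a query $x$ is determined by $x$ and its projections onto the agent's sets $K_j$. The projection onto $K_1$ is determined by $a_1$. For $j\ge2$, let $p=\operatorname{proj}_{K_j}x$. By Carathéodory's theorem, $x-p$ lies in the cone generated by at most $d$ active normals. Then $p$ is also the projection onto the intersection of those half-spaces, so it is determined by $x$ and $d$ pairs $(a,T_j(a))$.

The record lists these data for all queries of the node, chosen by a fixed rule and padded with valid pairs. By induction on time, the records of the nodes $\preceq v$ determine all queries, answers and messages of $v$.

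In either model the records have total length at most $\Lambda$.

**Levels.** The *level* of a node is the length of the longest prefix of $w$ realized at it. Levels are nondecreasing along $\preceq$, and $(o,t)$ has level $k-1$. No node of agent $w_{j+1}$ has level $j$.

For $0\le j\le k$, let $F_j$ consist of the records of all nodes of level less than $j$, together with $a_0,\dots,a_{j-1}$. Include $Z$ in $F_k$.

List the records by level and then by time, followed by the pointers. Each entry of $F_j$ is a function of the earlier entries and the tables of a single agent. Hence every event $\{F_j=f\}$ is a product set, and the tables of different agents are independent given $F_j$.

The data in $F_{j+1}$ are determined by $F_j$ and the tables of the agents other than $w_{j+1}$. For the pointer $a_j$ this uses $w_j\ne w_{j+1}$. Therefore
$$\operatorname{Law}(T_{j+1}\mid F_{j+1})=\operatorname{Law}(T_{j+1}\mid F_j).\tag{6}$$

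**Induction.** Let $\eta_j$ be the expected total variation distance of $\operatorname{Law}(a_j\mid F_j)$ from the uniform law. By (6), $\eta_1=0$. Let $\Delta(a,F_j)\in[0,1]$ be the distance of $\operatorname{Law}(T_{j+1}(a)\mid F_j)$ from uniform. For $1\le j<k$, (6) gives
$$\eta_{j+1}=\mathbb E\Delta(a_j,F_j)\le\eta_j+\frac1N\sum_a\mathbb E\Delta(a,F_j)\le\eta_j+\Big(\frac1{2N}\sum_aI\big(T_{j+1}(a);F_j\big)\Big)^{1/2}.$$
Here $I$ is mutual information, and the last step uses the inequalities of Pinsker and Jensen.

The entries of $T_{j+1}$ are independent, so the last sum is at most the entropy of $F_j$. That entropy is at most $(\Lambda+k)\log N\le2\Lambda\log N$. Thus $\eta_k\le\eta$. Since $F_k$ contains $Z$, averaging over the shared randomness finishes the proof. ∎

### Proof of Lemma 4.3

(a) The two unnormalized densities agree on $E$, and $\int e^{-U}\le\int e^{-U'}$.

(b) The density vanishes at $s_0=0$, so integration by parts gives $\mathbb E\langle\nabla W(S),S-\hat s\rangle=p$. Let $A^2=\mathbb E|S-\hat s|^2$. Strong convexity yields $A^2\le p+|\nabla W(\hat s)|A$, and hence $A\le\sqrt p+|\nabla W(\hat s)|$. Apply Markov's inequality to $|S-\hat s|^2$. ∎

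### Proof of Theorem 4.4

(b) A proposal accepted by everyone has law $\pi$. Since $\sum_iV_i(x)\le\frac{\kappa-1}2|x|^2$, each proposal is so accepted with probability at least $\kappa^{-d/2}$. All $b$ proposals fail with probability at most $\varepsilon$. As $\ell=1$, every decision reaches $o$.

(a) Here $k=2$, and the hypothesis forces $\kappa>4000$.

**The instance.** Put
$$\phi^2=\frac2{\kappa-3},\qquad\gamma^2=\frac{d-3}{15+25\phi^2},\qquad\theta=(1-\phi^2)\gamma .$$
The condition $d\ge C\kappa$ ensures that $\phi\gamma\ge18$.

Let $N$ be the largest even integer not exceeding $(26\phi)^{-(d-2)}$. By a volume comparison, the unit ball of $\mathbb R^{d-2}$ contains $N$ points at mutual distance at least $26\phi$. Lifting them to a hemisphere gives unit vectors $u_1,\dots,u_N\in\mathbb R^{d-1}$ with at least the same separation.

Write $x=(z,y)\in\mathbb R^{d-1}\times\mathbb R$ and $\chi_a=(-1)^{T_2(a)}$. Use the coordinates
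$$s=\langle z,u_{a_1}\rangle,\qquad r=|z-su_{a_1}|,\qquad v=\chi_{a_1}y .$$
Define
$$K_1=\{r\le\phi s\},\qquad K_2=\{\langle z,u_a\rangle-\phi\chi_ay\le\theta\ \text{ for all }a\},$$
$$V_{w_1}=\tfrac{1+\phi^{-2}}2\operatorname{dist}^2(\cdot,K_1),\qquad V_{w_2}=\tfrac{1+\phi^2}2\operatorname{dist}^2(\cdot,K_2),$$
and let the other $V_i$ vanish. Both sets are convex and contain $0$, and $1+\phi^2\le1+\phi^{-2}=\frac{\kappa-1}2$. So Assumption 1.1 holds with $P_{w_1}=P_{w_2}=I/2$, and the instance is tabular.

**A smaller potential.** The functions $r-\phi s$ and $s-\phi v$ are $\sqrt{1+\phi^2}$-Lipschitz. Hence
$$U\ge U':=\tfrac12|x|^2+\tfrac1{2\phi^2}(r-\phi s)_+^2+\tfrac12(s-\phi v-\theta)_+^2 .$$
Under $\pi'\propto e^{-U'}$, the triple $(r,s,v)$ has potential
$$W=\tfrac12(r^2+s^2+v^2)-(d-3)\log r+\tfrac1{2\phi^2}(r-\phi s)_+^2+\tfrac12(s-\phi v-\theta)_+^2 .$$
Substitution shows that $\nabla W=0$ at $(5\phi\gamma,2\gamma,\phi\gamma)$. Let $E$ be the set where $(r,s,v)$ is within $\phi\gamma/2$ of this point. Since $\phi\gamma/2\ge5\sqrt3$, Lemma 4.3(b) gives $\pi'(E)\ge0.96$.

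**Equality on $E$.** On $E$ we have $s>0$, so $\operatorname{dist}^2(x,K_1)=(r-\phi s)_+^2/(1+\phi^2)$.

We also have $r\le6\phi\gamma$ and $0<s-\phi v-\theta<2\gamma$. Project $x$ onto the half-space of $K_2$ indexed by $a_1$. This keeps $z-su_{a_1}$ fixed, and the new coordinates satisfy
$$0<v'<4\phi\gamma,\qquad s'=\theta+\phi v'\ge\gamma/2 .$$
For $a\ne a_1$, put $\rho=|u_a-u_{a_1}|\ge26\phi$. At the projected point, the left side of constraint $a$ minus $\theta$ is at most
$$-\tfrac12s'\rho^2+r\rho+2\phi v'\le\gamma\big(-\tfrac14\rho^2+6\phi\rho+8\phi^2\big)<0 .$$
The projected point thus lies in $K_2$, and $U=U'$ on $E$. Since $v>0$ on $E$, Lemma 4.3(a) shows that a sample from $\pi$ has $\operatorname{sign}y=(-1)^{a_2}$ with probability at least $0.96$.

**The algorithm's output.** We have $N\ge\frac12(\kappa/2000)^{d/2-1}$, $\Lambda\le4d(\kappa/4000)^{d/2}$ and $\kappa\le d$. Therefore
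$$\Lambda\log N/N\le8d^3\,2^{-d/2}\log d,$$
and $\eta\le0.1$ because $d>4000$. By Lemma 4.2, the last coordinate of $Z$ has sign $(-1)^{a_2}$ with probability at most $0.6$, averaged over the tables. Some choice of tables then gives $\mathrm{TV}(\nu,\pi)\ge0.36$. ∎

### Proof of Theorem 4.5

**The instance.** Put
$$n=\Big\lfloor\frac d{k+1}\Big\rfloor,\quad N=10^{k+4}\Lambda^2,\quad R=\sqrt{\log N},\quad\theta=10R,\quad\beta=\frac{\kappa-1}4=\frac q{(1-q)^2}.$$
Then $k+1\le R^2\le12(k+\log\Lambda)$. Also $\log N\le13k\Lambda$, so $\eta^2\le13k^310^{-k-4}$ and $\eta\le0.012$. By (5), $d\ge8k$, and hence $n-1\ge d/(4k)$.

Choose unit vectors $u_1,\dots,u_N\in\mathbb R^n$ with $|\langle u_a,u_{a'}\rangle|\le2R/\sqrt n$ for $a\ne a'$. They exist because, by Hoeffding's inequality, normalized random sign vectors fail this with probability at most $N(N-1)e^{-2R^2}<1$.

Split $x$ into blocks $x^0,\dots,x^k\in\mathbb R^n$ and leftover coordinates. Define
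$$K_1=\{|x^0|-\langle x^1,u_{a_1}\rangle\le\theta\},$$
$$K_j=\{\langle x^{j-1},u_a\rangle-\langle x^j,u_{T_j(a)}\rangle\le\theta\ \text{ for all }a\}\qquad(2\le j\le k),$$
$$V_i=\beta\sum_{j:\,w_j=i}\operatorname{dist}^2(\cdot,K_j).$$
Let $\Pi_j$ be the orthogonal projection onto blocks $j-1$ and $j$. The matrices $\frac12\sum_{j:w_j=i}\Pi_j$ sum to at most $I$. Take them as the $P_i$, adding the remainder to $P_1$. Assumption 1.1 then holds, and the instance is tabular.

Consecutive letters of $w$ differ, so the sets of any one agent involve disjoint blocks. Each $\nabla V_i$ is therefore $2\beta$-Lipschitz.

**A smaller potential.** Put $s_0=|x^0|$ and $s_j=\langle x^j,u_{a_j}\rangle$ for $j\ge1$. Each $s_{j-1}-s_j$ is $\sqrt2$-Lipschitz, so
$$U\ge U':=\tfrac12|x|^2+\tfrac\beta2\sum_{j=1}^k(s_{j-1}-s_j-\theta)_+^2 .$$
Under $\pi'\propto e^{-U'}$, each $x^j-s_ju_{a_j}$ with $j\ge1$ is a standard Gaussian vector in $u_{a_j}^\perp$. The vector $s=(s_0,\dots,s_k)$ has potential
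$$W(s)=\tfrac12|s|^2-(n-1)\log s_0+\tfrac\beta2\sum_{j=1}^k(s_{j-1}-s_j-\theta)_+^2 .$$

**Location of the chain.** Let $\hat s_j=A(q^j+q^{2k+1-j})$, where $A>0$ is chosen so that
$$\hat s_0^2+\beta\hat s_0(\hat s_0-\hat s_1)=n-1.\tag{7}$$
We have $\hat s_j=\beta(\hat s_{j-1}-2\hat s_j+\hat s_{j+1})$ and $\hat s_{k+1}=\hat s_k$. Summing gives
$$\beta(\hat s_{j-1}-\hat s_j)=\sum_{i=j}^k\hat s_i\ge\hat s_k\qquad(1\le j\le k).\tag{8}$$
Thus $\hat s_j$ decreases in $j$, and $\hat s_0^2\le n$.

Also $\hat s_j\ge q\hat s_{j-1}$. Since $1+\beta(1-q)=1/(1-q)\le\sqrt\kappa$, equation (7) gives $\hat s_0^2\ge(n-1)/\sqrt\kappa$. By (5),
$$\hat s_k\ge q^k\sqrt{\frac d{4k\sqrt\kappa}}\ge36\kappa R.\tag{9}$$

In particular $\hat s_k\ge\beta\theta$, so (8) shows that $\hat s_{j-1}-\hat s_j\ge\theta$ for $1\le j\le k$. It follows that $\nabla W(\hat s)=(-\beta\theta,0,\dots,0,\beta\theta)$. Moreover,
$$5\big(\sqrt{k+1}+\sqrt2\beta\theta\big)\le18\kappa R\le\hat s_k/2 .$$

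Let $E$ be the set where
$$|s-\hat s|\le\hat s_k/2\qquad\text{and}\qquad|\langle x^j-s_ju_{a_j},u_a\rangle|\le2R\quad\text{for all }j\ge1\text{ and all }a .$$
Lemma 4.3(b) and a Gaussian tail bound give $\pi'(E)\ge0.96-2k/N\ge0.95$.

**Equality on $E$.** On $E$, every $s_j$ lies in $[\hat s_k/2,\frac32\sqrt n]$. Consequently
$$|\langle x^j,u_a\rangle|\le3R+2R=5R\qquad(j\ge1,\ a\ne a_j).\tag{10}$$

Fix $j$, and put $e=(s_{j-1}-s_j-\theta)_+$. Lower $s_{j-1}$ by $e/2$ and raise $s_j$ by $e/2$, keeping the orthogonal components fixed. When $j=1$, lower $s_0$ by rescaling $x^0$. The new values remain in the same interval, so (10) still holds.

The new point satisfies the constraint indexed by $a_{j-1}$, which for $j=1$ is the only one. By (10) and $s_j>0$, every other constraint has left side at most $10R=\theta$. Hence the new point lies in $K_j$, and $\operatorname{dist}^2(x,K_j)=e^2/2$. So $U=U'$ on $E$, and $\pi(E)\ge0.95$.

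**The algorithm's output.** Let $\psi(x)$ be the first index $a$ that maximizes $\langle x^k,u_a\rangle$. By (9) and (10), on $E$ we have
$$\langle x^k,u_{a_k}-u_a\rangle\ge\hat s_k/2-5R\ge\hat s_k/4\qquad(a\ne a_k).\tag{11}$$
Thus $\psi=a_k$ on $E$. By Lemma 4.2, some choice of tables has $\mathbb P(\psi(Z)=a_k)\le1/N+\eta\le0.02$. For these tables, $\mathrm{TV}(\nu,\pi)\ge0.9$.

In any coupling of $Z$ with $X\sim\pi$, the event $\{X\in E,\ \psi(Z)\ne a_k\}$ has probability at least $0.9$. On this event, (11) with $a=\psi(Z)$ gives $|X-Z|\ge\hat s_k/8$. Hence $W_2(\nu,\pi)\ge\hat s_k/9$, and (9) completes the proof. ∎

### Proof of Lemma 4.6

**The local step.** Since $0\le V_i(x)\le\frac{\kappa-1}2x^\top P_ix$, the convex function $V_i$ is bounded, and hence constant, on every line parallel to $\ker P_i$. Therefore $\Phi(Jx)=U(x)$. By Assumption 1.1, $\Phi$ is $1$-strongly convex with $\kappa$-Lipschitz gradient.

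For $u=p-p'$ and $f=\nabla\Phi(p)-\nabla\Phi(p')$, we have $(1+\kappa)\langle f,u\rangle\ge\kappa|u|^2+|f|^2$ by [13, Theorem 2.1.12]. This rearranges to $|\sigma u-f|\le q|\sigma u+f|$. So $\mathcal R$ is $q$-Lipschitz, and $\mathcal R(0)=0$.

**The fixed point.** Let $x^*$ be the implicit Euler path, that is, the solution of
$$Dx^*+\nabla U(x^*)=\sqrt{2/h}\,\xi .$$
Put $v^*=\sigma Jx^*-\nabla\Phi(Jx^*)$. Then $(x^*,v^*)$ is a fixed point of (3) without rounding, and
$$\nabla U(x^*)=\sigma x^*-J^\top v^*,\qquad\|v^*\|\le q(\sigma+\kappa)\|x^*\|\le\kappa\|x^*\|.$$

**Contraction.** Every path $u$ satisfies $\langle Du,u\rangle\ge\frac12|u_n|^2\ge0$. For $u=x^j-x^*$ and $f=v^j-v^*$ we have $(D+\sigma)u=J^\top f$. Hence $\sigma\|u\|\le\|f\|$, and
$$\|2\sigma Ju-f\|^2=\|f\|^2-4\sigma\langle Du,u\rangle\le\|f\|^2 .$$

Each rounding of $v$ has error at most $\delta m\sqrt{dnh}=\varepsilon_0/\kappa^2$ in the path norm, and the same bound holds for $\|G(y)-\nabla U(y)\|$. Thus $\|v^{j+1}-v^*\|\le q\|v^j-v^*\|+\kappa^{-2}$. Since $1/(1-q)\le\kappa$,
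$$e:=\|v^r-v^*\|\le\kappa q^r\|x^*\|+1/\kappa .$$

**The residual.** We have $\|x^r-x^*\|\le e/\sigma$ and $\|g-\nabla U(x^*)\|\le2e$. Using $h\kappa\le1/4$ and $\kappa q^r\le1/8$,
$$\|y-x^*\|\le2e+h\kappa\|x^*\|\le\tfrac12\|x^*\|+2/\kappa .$$
So $\|x^*\|\le2\|y\|+4/\kappa$. Finally,
$$\|g-G(y)\|\le2e+\kappa\|y-x^*\|+1\le\kappa^2(4q^r+h)\|x^*\|+5\le8\kappa^2(q^r+h)\|y\|+8 .$$
∎

### Proof of Theorem 4.7

Put $\lambda=\log(m\kappa d/\varepsilon)$. Let $r_0$ be the least integer with $\kappa^4dq^{2r_0}\le1/64$, so that $r_0\le C\sqrt\kappa\,\lambda$. Set $r=\min(\ell-1,r_0)$.

If $\kappa q^r>1/8$, then $r=\ell-1$ and $\kappa^4dq^{2\ell-2}\ge d/64$. The budget then covers the procedure without feedback, whose analysis needs only $\ell\ge1$. Otherwise we use the procedure with feedback. Its $r+1\le\ell$ rounds can be executed by Lemma 4.1(b).

**Three path laws.** Let $\mathbb Q$ be the law of a proposal $y$. Let $\mathbb Q^*$ be the law of the chain (1) started at $y_0=0$, and let $\tilde{\mathbb Q}$ be the law of the same chain with $G$ in place of $\nabla U$.

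Since $|x|^2/2\le U(x)\le\kappa|x|^2/2$,
$$\mathrm{KL}\big(N(0,2hI)\,|\,\pi\big)\le\tfrac d2\log\tfrac1{2eh}+\kappa hd\le d/h .$$
By (2), the law of $y_n$ under $\mathbb Q^*$ is within $\varepsilon_0$ of $\pi$ in total variation. The chain rule gives $\mathrm{KL}(\tilde{\mathbb Q}|\mathbb Q^*)\le nh\,m^2d\delta^2/4$, so $\mathrm{TV}(\tilde{\mathbb Q},\mathbb Q^*)\le\varepsilon_0$.

Every operation in (3) is causal, so $g_s$ depends only on $\xi_1,\dots,\xi_s$. By (4), the map $\xi\mapsto y$ is a triangular bijection, and $g_s$ is a function of $y_1,\dots,y_s$. Thus $\omega=d\tilde{\mathbb Q}/d\mathbb Q$, and Lemma 4.6 holds for every path $y$.

**Size of the weight.** The map $x\mapsto x-h\nabla U(x)$ fixes $0$ and is $(1-h)$-Lipschitz. Hence the chain (1) has $\mathbb E|y_s|^2\le2d$. By Young's convolution inequality, its path, measured in $\|\cdot\|$, is a $\sqrt2$-Lipschitz function of $\xi\in\mathbb R^{nd}$. Gaussian concentration gives
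$$\|y\|\le\sqrt{2dnh}+2\sqrt{\log(1/\varepsilon_0)}\le C\sqrt{d\lambda}$$
with $\mathbb Q^*$-probability at least $1-\varepsilon_0$, and so with $\tilde{\mathbb Q}$-probability at least $1-2\varepsilon_0$.

Put $\Delta=g-G(y)$, with $\Delta_0=0$. Under $\tilde{\mathbb Q}$, whose driving noise we call $\xi'$,
$$\log\omega=\sum_{s=1}^n\Big(\sqrt{h/2}\,\langle\xi'_s,\Delta_{s-1}\rangle+\tfrac h4|\Delta_{s-1}|^2\Big).$$
So $\omega\exp(-\frac h2\sum_s|\Delta_{s-1}|^2)$ has mean one. By Markov's inequality, $\log\omega\le\frac12\|\Delta\|^2+\log(1/\varepsilon_0)$ with probability at least $1-\varepsilon_0$. Lemma 4.6 and $\kappa^4h^2d\le1$ now give
$$\tilde{\mathbb Q}(\omega>\Gamma)\le3\varepsilon_0\qquad\text{for}\quad\log\Gamma=C(1+\kappa^4dq^{2r})\lambda .$$

**Acceptance.** An accepted path has law proportional to $\min(\omega,\Gamma)\,\mathbb Q$, with normalizing constant in $[1-3\varepsilon_0,1]$. This law dominates the restriction of $\tilde{\mathbb Q}$ to $\{\omega\le\Gamma\}$, so it is within $3\varepsilon_0$ of $\tilde{\mathbb Q}$.

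Each copy is accepted with probability at least $1/(2\Gamma)$. With $M=\lceil2\Gamma\log(1/\varepsilon_0)\rceil$, all copies fail with probability at most $\varepsilon_0$.

**Message length.** The agents abandon the run and output $0$ if some coordinate of the shared noise exceeds $\sqrt{Mnd/\varepsilon_0}$ in absolute value. This has probability at most $\varepsilon_0$.

Otherwise, strong convexity and $\langle Dx^*,x^*\rangle\ge0$ give $\|x^*\|\le\sqrt{2/h}\,\|\xi\|$. The estimates in the proof of Lemma 4.6 then show that every transmitted number is $\delta$ times an integer bounded by a polynomial in $M,m,\kappa,d,1/\varepsilon$. A message holds at most $m(r+1)Mnd$ such numbers, with labels. The logarithm of its length is therefore at most $C(\log\Gamma+\lambda)$, which the budget allows.

The errors add up to at most $7\varepsilon_0=\varepsilon$.

**Wasserstein error.** Integration by parts and $\langle\nabla U(x),x\rangle\ge|x|^2$ give $\mathbb E_\pi|X|^4\le d(d+2)\le3d^2$. Couple $Z$ and $X\sim\pi$ so that $\mathbb P(Z\ne X)\le\varepsilon$. Project $Z$ onto the centered ball of radius $\rho$, where $\rho^2=d/\sqrt\varepsilon$. The mean squared distance to $X$ is then at most
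$$3d^2/\rho^2+2\rho^2\varepsilon+2d\sqrt{3\varepsilon}\le9d\sqrt\varepsilon .$$
∎

### Proof of Corollary 5.1

In a $B$-strongly connected sequence, a flooded message reaches a new agent in every full window until everyone has it. Hence $\ell(t)\ge\lfloor t/((m-1)B)\rfloor$.

Let $A$ be a large constant depending on $m,\kappa,B$, and let $d$ be large.

* If $\ell(t)\ge\ell^*+A\log\log d$, then Theorem 4.7 applies with $\varepsilon=1/4$, because $b\ge d^C$.
* If $\ell(t)\le\ell^*-A\log\log d$, then $k$ and $t$ are $O(\log d)$. The right side of (5) is $O(\log d\,\log b)$, while its left side is at least $q^2(\log d)^{2A\log(1/q)}\log b$. So Theorem 4.5 applies.

It remains to compute $\ell(t)$. On a fixed graph, a word is realized at $(o,t)$ exactly when
$$\sum_{j<k}\operatorname{hop}(w_j,w_{j+1})+\operatorname{hop}(w_k,o)\le t .$$
The maximum of the left side over words of length $k$ is $k\tau+O(m^2)$. For the upper bound, decompose the sequence $w_1,\dots,w_k,o$ into cycles and one simple path. For the lower bound, repeat a cycle that attains $\tau$. Thus $\ell(t)=t/\tau+O(1)$.

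Finally, activate the directed cycle once in each window and use no other edges. A word that runs against the cycle needs $m-1$ activations between consecutive letters. For this sequence $\ell(t)=t/((m-1)B)+O(1)$, which matches the general lower bound on the depth. ∎

### Proof of Corollary 5.2

If the lower limit is positive, some $t=d^{O(1)}$ has $\kappa^4dq^{2\ell(t)-2}\le1$. Theorem 4.7 with $\varepsilon=1/(81d^2)$ then gives either accuracy with $b=d^{O(1)}$.

Conversely, suppose that either accuracy is attainable with $t,b\le d^A$ for all large $d$, where $A$ is an integer. By waiting and padding we may take $t=b=d^A$. Then (5) must fail, so $k=\ell(d^A)+1$ satisfies $dq^{2k}=O(k(k+\log d))$. This forces $k=\Omega(\log d)$. Since $\ell$ is nondecreasing, $\ell(t)=\Omega(\log t)$. ∎
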